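\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title[Extremal Derivatives of First-Passage Percolation]{Extremal Higher-Order Derivatives of First-Passage Percolation in the Box and on the Torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how large an environment derivative of order $k\geq2$ can be in first-passage percolation with weights $a<b$. Mati\'c, Radoi\v ci\'c, and Stefanica conjectured that for the point-to-point passage time the maximum is $\binom{k-2}{\lceil (k-2)/2\rceil}(b-a)$, and proved this for $k\leq4$. We prove the conjecture for all $k$. We then construct examples showing that the bound fails for the shortest self-avoiding loop around a large torus of dimension $d\geq3$. If $b\geq60a$, there are derivatives of size at least $2^{k-2}(b-3a)$ for every $k$, which nearly matches the trivial bound $2^{k-2}(b-a)$. The trivial bound is attained if $b\geq90k^3a$, and the binomial bound is exceeded for all $a<b$ and all $k\geq3$.
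\end{abstract}

\maketitle

\section{Introduction}

\subsection{The two models}
Fix real numbers $0<a<b$. An \emph{environment} $\omega$ gives each edge of a finite graph the weight $a$ or $b$. The passage time $T(\gamma)$ of a walk $\gamma$ is the sum of the weights of its steps, and $|\gamma|$ is the number of steps. In first-passage percolation the weights are i.i.d.\ and every environment has positive probability. An almost sure bound is therefore a bound that holds for every $\omega$.

In the \emph{point-to-point model} the graph is the box $\mathbb Z^d\cap[-2n,2n]^d$, with $d\geq2$. The random variable $f$ is the least passage time of a path between two fixed vertices.

The \emph{torus model} is due to Benjamini, Kalai, and Schramm \cite{BKS03}. Its graph is $\mathbb Z_n^d$. The \emph{displacement} of a walk is the sum of its steps, taken in $\mathbb Z^d$. The \emph{degree} of a closed walk is the first coordinate of its displacement divided by $n$. A \emph{circumference} is a closed walk of degree one that visits no vertex twice, and $f^\tau$ is the least passage time of a circumference. Section~\ref{sec|variants} explains how our examples behave under other conventions.

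\subsection{Environment derivatives and the binomial bound}
Let $S=\{e_1,\dots,e_k\}$ be a set of edges, and fix the weights outside $S$. Put $\xi_i=0$ if $e_i$ has weight $a$, and $\xi_i=1$ if it has weight $b$. A random variable $\varphi$ then becomes a function of $\xi\in\{0,1\}^k$. With $|\xi|=\sum_i\xi_i$, its \emph{environment derivative} \cite{MRS1} is
\[
\partial_S\varphi=\sum_{\xi\in\{0,1\}^k}(-1)^{k-|\xi|}\varphi(\xi).
\]
This is the composition of the $k$ differences $\partial_e$, $e\in S$. Up to normalization, the expectations of the derivatives are the Fourier coefficients of $\varphi$.

The first derivatives of $f$ and $f^\tau$ lie in $[0,b-a]$. This gives the \emph{trivial bound} $2^{k-2}(b-a)$ on all derivatives of order $k\geq2$. Define
\[
B_k=\binom{k-2}{\lceil (k-2)/2\rceil}\sim 2^{k-2}\sqrt{\frac{2}{\pi k}}.
\]
Mati\'c, Radoi\v ci\'c, and Stefanica announced in \cite{MRS1}, and proved in \cite[Theorem 1.3]{MRS2}, that for every $k\geq2$ there are boxes and environments with $\partial_Sf=B_k(b-a)$, and others with $\partial_Sf=-B_k(b-a)$. Their \emph{Edge Perturbation Conjecture} \cite[Conjecture 1.4]{MRS2} states that these are the extreme values. They proved it for $k\leq4$. To our knowledge, all cases $k\geq5$ were open.

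\subsection{Upper bound in the point-to-point model}
Our first result shows that their examples cannot be improved.

\begin{theorem}\label{thm|box}
For every $k\geq2$, every set $S$ of $k$ edges, and every environment,
\[
|\partial_Sf|\leq B_k\,(b-a).
\]
The same holds for the distance between two vertices of any finite connected graph, with arbitrary positive weights outside $S$.
\end{theorem}

Together with the examples of \cite{MRS2}, this proves the Edge Perturbation Conjecture.

\subsection{Lower bounds on the torus}
The conjecture concerns $f$, but the bounds on the Fourier levels in \cite{MRS1,MRS2} concern $f^\tau$. The examples of \cite{MRS2} carry over to the torus, so one might expect the same extreme values there. This is false. Define
\[
U_k(n)=\frac1{b-a}\max\left\{|\partial_Sf^\tau(\omega)|:\ |S|=k,\ \omega\text{ an environment on }\mathbb Z_n^d\right\}.
\]
Below, ``large $n$'' means that $n$ exceeds a threshold depending on $k$, $a$, and $b$.

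\begin{theorem}\label{thm|fixed}
Let $d\geq3$, $b\geq60a$, and $k\geq2$. For all large $n$,
\[
\frac{b-3a}{b-a}\cdot2^{k-2}\leq U_k(n)\leq2^{k-2}.
\]
If in addition $b/a$ is irrational, then $U_k(n)\to2^{k-2}$ as $n\to\infty$.
\end{theorem}

Thus, for one fixed weight distribution, the two models differ by a factor of order $\sqrt k$. If $b/a$ is allowed to depend on $k$, then every integer-valued function that obeys the first-order bound occurs on the torus.

\begin{theorem}\label{thm|universal}
Let $d\geq3$ and $k\geq2$. Let $\varphi:\{0,1\}^k\to\mathbb Z$ have all its first differences in $\{0,1\}$. Assume either that $b\geq90k4^ka$, or that $\varphi$ depends only on $|\xi|$ and $b\geq90k^3a$. For all large $n$, one can choose $S$ and the weights outside $S$ so that $f^\tau-(b-a)\varphi(\xi)$ does not depend on $\xi$.

In particular, if $b\geq90k^3a$, then $U_k(n)=2^{k-2}$ for all large $n$.
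\end{theorem}

Finally, the binomial bound fails for every pair of weights, starting at order three. The excess in our example is a Catalan number.

\begin{theorem}\label{thm|all}
Let $d\geq3$, $0<a<b$, $k\geq3$, and $s=\lfloor(k-3)/2\rfloor$. For all large $n$,
\[
U_k(n)\geq B_k+\frac1{s+1}\binom{2s}{s}.
\]
In particular, $U_3(n)=2$ and $U_4(n)\geq3$, whereas $B_3=1$ and $B_4=2$.
\end{theorem}

\subsection{Questions that remain open}
The excess in Theorem~\ref{thm|all} is only of order $B_k/k$. We do not know whether $U_k(n)/B_k$ stays bounded when $b/a$ is close to $1$. We also do not treat the two-dimensional torus. Our results concern extreme values, and they give no new bound on the variance.

\subsection{Methods and related literature}
The proof of Theorem~\ref{thm|box} differentiates first in the edge of $S$ closest to the source. That derivative is an average of indicators of events of the form ``the target is reached from one source before it is reached from another.'' Such competitions go back to H\"aggstr\"om and Pemantle \cite{HP}. These events are not monotone. However, if the edges are examined in the order of Dijkstra's algorithm \cite{Dijkstra}, each edge acts in a direction that is known when its turn comes. This is enough to adapt the classical proof that majority maximizes the total influence among monotone functions; see \cite[Section 3]{BKS99}. Sums of bits read along a decision tree were used to bound influences of monotone functions by O'Donnell and Servedio \cite{OS}.

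On the torus there is no source, and the condition on the degree lets a loop keep track of its earlier choices. As in \cite{MRS1,MRS2}, our examples consist of cheap corridors in an expensive background. Prescribing the winding numbers of the corridors is the idea behind voltage graphs \cite{Gross}. Switches that force two disjoint paths to act together are familiar from disjoint-path problems \cite{FHW}. No proof below depends on these sources.

\section{Sequential monotonicity and the binomial bound}

\subsection{Sequentially monotone functions}

\begin{definition}
A function $g:\{0,1\}^J\to\{0,1\}$ is \emph{sequentially monotone} if $J$ is empty, or if there are $j\in J$ and $\varepsilon\in\{-1,1\}$ with the following property. The restrictions $g_0$ and $g_1$ of $g$ to $\xi_j=0$ and $\xi_j=1$ are sequentially monotone, and $\varepsilon(g_1-g_0)\geq0$.
\end{definition}

The coordinates and signs used for $g_0$ may differ from those used for $g_1$.

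\begin{proposition}\label{prop|influence}
If $g$ is sequentially monotone and $|J|=m\geq1$, then
\[
|\partial_Jg|\leq\binom{m-1}{\lfloor(m-1)/2\rfloor}.
\]
\end{proposition}

\begin{proof}
Let $I_j(g)$ be the number of edges of the cube $\{0,1\}^J$ in direction $j$ on which $g$ is not constant. We construct, by induction on $m\geq0$, a function $W$ on the cube that takes the value $m-2i$ exactly $\binom mi$ times and satisfies
\begin{equation}\label{eqn|W}
\sum_{j\in J}I_j(g)=\sum_\xi g(\xi)W(\xi).
\end{equation}
For $m=0$ take $W=0$. Otherwise take $j$ and $\varepsilon$ from the definition, and let $W_0$ and $W_1$ correspond to $g_0$ and $g_1$. Set $W=W_0-\varepsilon$ on $\{\xi_j=0\}$ and $W=W_1+\varepsilon$ on $\{\xi_j=1\}$. Pascal's rule gives the required distribution of values. Equation \eqref{eqn|W} follows from
\[
I_j(g)=\varepsilon\sum(g_1-g_0)\quad\text{and}\quad I_i(g)=I_i(g_0)+I_i(g_1)\ \text{ for } i\neq j.
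\]

The right-hand side of \eqref{eqn|W} is at most the sum of the positive values of $W$. With $r=\lfloor(m-1)/2\rfloor$, that sum is
\[
\sum_{i=0}^r(m-2i)\binom mi=m\sum_{i=0}^r\left[\binom{m-1}{i}-\binom{m-1}{i-1}\right]=m\binom{m-1}{r}.
\]
Hence $I_j(g)\leq\binom{m-1}r$ for some $j$. Grouping the terms of $\partial_Jg$ into pairs along the direction $j$ gives $|\partial_Jg|\leq I_j(g)$.
\end{proof}

\subsection{Competition between two sources}
Consider a finite connected graph with positive weights, and write $\delta(u,v)$ for the weighted distance. Let $J$ be a set of edges whose weights are $a$ or $b$ according to $\xi\in\{0,1\}^J$. All other weights are fixed.

For nonempty $J$, let $V(J)$ be the set of endpoints of its edges, and let $\rho_J(u)$ be the distance from $u$ to $V(J)$. A path stopped at its first visit to $V(J)$ uses no edge of $J$. Therefore $\rho_J(u)$ does not depend on $\xi$, and there is a vertex $v\in V(J)$ such that $\delta(u,v)=\rho_J(u)$ for all $\xi$. We call such a vertex \emph{nearest to $u$}.

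\begin{proposition}\label{prop|competition}
For any vertices $u,w,t$ and any $\theta\in\mathbb R$, the function
\[
g(\xi)=\mathbf 1\{\theta+\delta(u,t)<\delta(w,t)\}
\]
is sequentially monotone.
\end{proposition}

\begin{proof}
Fixing one weight produces a function of the same form. By induction on $|J|$, it suffices to find one coordinate in which $g$ is monotone.

\emph{Case 1: $\theta+\rho_J(u)<\rho_J(w)$.} Let $v\in V(J)$ be nearest to $u$, and let $j\in J$ be incident to $v$. Then $\theta+\delta(u,v)<\delta(w,v)$ for every $\xi$. Suppose that $\xi_j=0$ and $g(\xi)=0$. A geodesic from $w$ to $t$ cannot visit $v$, because otherwise
\[
\delta(w,t)=\delta(w,v)+\delta(v,t)>\theta+\delta(u,v)+\delta(v,t)\geq\theta+\delta(u,t).
\]
So the geodesic avoids $j$. Raising $\xi_j$ leaves $\delta(w,t)$ unchanged and does not decrease $\delta(u,t)$. Hence $g$ remains $0$, and $g$ is non-increasing in $\xi_j$.

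\emph{Case 2: $\theta+\rho_J(u)\geq\rho_J(w)$.} Let $v\in V(J)$ be nearest to $w$, and let $j\in J$ be incident to $v$. Then $\theta+\delta(u,v)\geq\delta(w,v)$ for every $\xi$. Suppose that $\xi_j=0$ and $g(\xi)=1$. A geodesic from $u$ to $t$ cannot visit $v$, because otherwise
\[
\theta+\delta(u,t)\geq\delta(w,v)+\delta(v,t)\geq\delta(w,t).
\]
Raising $\xi_j$ therefore leaves $\delta(u,t)$ unchanged and does not decrease $\delta(w,t)$. Hence $g$ remains $1$, and $g$ is non-decreasing in $\xi_j$.
\end{proof}

\subsection{The binomial bound}

\begin{proof}[Proof of Theorem~\ref{thm|box}]
Let $f$ be the distance from $o$ to $t$. Let $v\in V(S)$ be nearest to $o$, and put $\rho=\rho_S(o)$. Choose an edge $e=\{v,u\}\in S$, and let $J=S\setminus\{e\}$. Write $\delta$ for the distance when $e$ has weight $b$.

We claim that when $e$ has weight $a$,
\begin{equation}\label{eqn|lowered}
f=\min\{\delta(o,t),\ \rho+a+\delta(u,t)\}.
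\end{equation}
Both terms are upper bounds for $f$. For the converse, take a geodesic. If it avoids $e$, its passage time is at least $\delta(o,t)$. If it crosses $e$ from $v$ to $u$, its passage time is at least $\rho+a+\delta(u,t)$. If it crosses $e$ from $u$ to $v$, its passage time is at least
\[
\rho+\delta(v,t)=\delta(o,v)+\delta(v,t)\geq\delta(o,t).
\]
This proves \eqref{eqn|lowered}.

Thus $\partial_ef$ is the positive part of $\delta(o,t)-\delta(u,t)-\rho-a$. Since $\partial_ef\leq b-a$,
\[
\partial_ef=\int_0^{b-a}g_r\,dr,\qquad\text{where } g_r=\mathbf 1\{\rho+a+r+\delta(u,t)<\delta(o,t)\}.
\]
The number $\rho$ does not depend on the weights in $J$. By Proposition~\ref{prop|competition}, each $g_r$ is sequentially monotone on $\{0,1\}^J$. Proposition~\ref{prop|influence} with $m=k-1$ gives $|\partial_Jg_r|\leq B_k$. Integrating over $r$ completes the proof.
\end{proof}

\section{Skeletons on the torus}

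From now on $d\geq3$ and $h=\lfloor n/2\rfloor$. We write $(x,y,z)$ for the first three coordinates. In all constructions the remaining coordinates are zero.

\begin{definition}
A \emph{grid of mesh $q$} is a product of $d$ nonempty subsets of $\mathbb Z_n$, in each of which all cyclic gaps are at least $q$. A \emph{segment} is a straight lattice path between two consecutive grid points. A \emph{skeleton of mesh $q$} is a union of segments of such a grid.
\end{definition}

Each example has a skeleton $K$ that contains $S$. All edges outside $K$ have weight $b$. The edges of $K\setminus S$ have weight $a$, apart from a few \emph{tolls} of weight $b$. For a closed walk $\gamma$, let $N(\gamma)$ be the number of its steps along edges outside $K$. An \emph{excursion} is a maximal run of such steps.

\begin{proposition}\label{prop|shortcut}
Let $K$ have mesh $q$. If a walk with $r<q$ steps has both endpoints on $K$, then some walk in $K$ with at most $r$ steps has the same endpoints and the same displacement.
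\end{proposition}

\begin{proof}
Lift the walk and the skeleton to $\mathbb Z^d$. A lifted segment is a product of intervals whose endpoints are grid values. Two disjoint segments have disjoint intervals in some coordinate, so they are at distance at least $q$. Hence the segments containing the two endpoints of the walk coincide or share an endpoint. Their union is a straight or L-shaped path, along which distances equal $\ell^1$-distances.
\end{proof}

\begin{proposition}\label{prop|rounding}
Let $K$ have mesh $q$, and let $\gamma$ be a closed walk of degree one with $N(\gamma)<q$. There is a closed walk $\hat\gamma$ of degree one, made of whole segments of $K$, with $T(\hat\gamma)\leq T(\gamma)$. If $\gamma$ uses no edge twice, then neither does $\hat\gamma$.
\end{proposition}

\begin{proof}
Since $|\gamma|\geq n\geq q$, some step of $\gamma$ lies in $K$. Replace each excursion using Proposition~\ref{prop|shortcut}. The removed steps have weight $b$, so the passage time does not increase. Then cancel cyclically consecutive opposite steps for as long as possible. The resulting walk $\hat\gamma$ has degree one. It never reverses its direction, so it consists of whole segments.

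Fewer than $q$ steps were inserted, so every segment has an edge on which no step was inserted. The walk $\hat\gamma$ uses this edge, and hence the whole segment, at most as often as $\gamma$ uses the edge.
\end{proof}

\begin{definition}
Consider an oriented straight path in a plane $x=x_0$. A \emph{positive twist} replaces it with a path in three parts: $h$ steps in the positive $x$-direction, a translate of the original path, and $n-h$ more steps in the positive $x$-direction. A \emph{negative twist} uses $n-h$ and then $h$ steps in the negative $x$-direction.
\end{definition}

A twist keeps the endpoints, adds $n$ steps, and adds $\pm n$ to the $x$-displacement. Twisting pairwise disjoint pieces of a plane graph creates no new intersections.

The \emph{flow} of a closed walk along an oriented edge is the number of forward crossings minus the number of backward crossings. It is conserved at every vertex. Its absolute value is a lower bound for the number of times the edge is used.

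\section{Extremal environments on the torus}

In each example we specify a length $\ell$ and a constant $C_0$ independent of $n$, such that $f^\tau+b\leq a\ell+C_0$ for every $\xi$. A closed walk of degree one is \emph{cheap} if its passage time is at most $a\ell+C_0$. To compute $f^\tau$, it suffices to analyze cheap walks.

\subsection{Two strands in a tube}\label{sec|tube}
In this example the circumference passes twice through a row of switches. It closes up into a single loop only if an odd number of the switches are crossed.

Assume that $b\geq60a$ and that $k$ is even. Fix an integer $j\geq0$, and write
\[
\frac{2ja}{b-a}=m+\lambda,\qquad m\in\mathbb Z,\quad 0\leq\lambda<1.
\]
Put
\[
q=\left\lfloor \frac{n}{6(k-1)}\right\rfloor,\qquad D=(k-1)q,\qquad q'=q+j.
\]
We take $n$ so large that $q>\max\{j,m\}$. The skeleton $K$ consists of the following parts.

\begin{itemize}
\item \emph{Rings.} For $1\leq i\leq k$, the ring $R_i$ is the boundary of the rectangle $[0,q]\times\{5(i-1)q\}\times[0,q']$. For odd $i$, its corners with $(x,z)=(0,0)$ and $(q,q')$ are \emph{inputs}, and the other two corners are \emph{outputs}. For even $i$ the roles are exchanged. Every side joins an input to an output.
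\item \emph{Posts.} For $i<k$, each output of $R_i$ is joined to an input of $R_{i+1}$ by a straight path of length $5q$ in the $y$-direction. The rings and posts form the \emph{tube}.
\item \emph{Lower wire.} Take the polygonal path
\[
(0,5D,0)\to(0,5D,-D)\to(0,0,-D)\to(0,0,0).
\]
Divide its middle part into five pieces of length $D$. Apply negative twists to the second and fourth pieces.
\item \emph{Upper wire.} Take the polygonal path
\[
(q,5D,q')\to(q,5D,q'+D)\to(q,0,q'+D)\to(q,0,q').
\]
Divide its middle part in the same way. Apply positive twists to the first, third, and fifth pieces.
\end{itemize}

Each wire leads from an output of $R_k$ to an input of $R_1$. The skeleton $K$ has mesh $q$, for the grid
\[
\{0,q,h,h+q\}\times\{0,q,2q,\dots,5D\}\times\{-D,0,q',q'+D\}.
\]
Each wire on its own is a skeleton of mesh $D$.

On the side $z=0$ of the ring $R_i$ we place the edge $e_i$ and $m$ tolls. Set $C_0=bk(m+2)$ and
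\[
\ell=(5n+14D)+10D+2kq.
\]
The three terms count both wires, all posts, and the two sides of each ring that are parallel to the $x$-axis. Since $kq\leq2D$ and $D\leq n/6$, we have $\ell\leq29n/3$.

\begin{proposition}\label{prop|tubeWalks}
Every closed walk of degree one in $K$ has at least $\ell$ steps. The circumferences in $K$ correspond to the sets $A\subseteq\{1,\dots,k\}$ of odd size, and they have passage times
\begin{equation}\label{eqn|tubeTime}
a\ell+(b-a)\Big(km+\lambda|A|+\sum_{i\notin A}\xi_i\Big).
\end{equation}
A closed walk of degree one in $K$ that uses no edge twice is one of these circumferences.
\end{proposition}

\begin{proof}
Let $\alpha$ and $\beta$ be the flows along the upper and lower wires. The degree is $3\alpha-2\beta=1$, so $\alpha=1+2s$ and $\beta=1+3s$ for an integer $s$. Thus $\alpha\neq0$, $\beta\neq0$, and $|\alpha+\beta|\geq2$. The total flow through each pair of posts is $\alpha+\beta$. So is the total flow from the inputs to the outputs of each ring. Every side of a ring has at least $q$ edges, and the bound $\ell$ follows.

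Suppose that no edge is used twice. Then $\alpha=\beta=1$, and each post carries flow $1$. The sides of a ring, oriented from input to output and listed in cyclic order, carry flows $t,1-t,t,1-t$. Here $t\in\{0,1\}$. Hence the walk uses both wires, all posts, and exactly one pair of parallel sides in each ring.

Let $A$ be the set of rings in which the sides parallel to the $z$-axis are used. For any choice of $A$, these edges form a union of disjoint cycles. A strand passing through the tube switches between $z=0$ and $z=q'$ exactly at the rings in $A$. If $|A|$ is even, each wire closes up on itself and there are two cycles. If $|A|$ is odd, there is a single cycle, of degree $3-2=1$.

Relative to $a\ell$, a ring in $A$ adds $2ja=(b-a)(m+\lambda)$ to the passage time. A ring $R_i$ not in $A$ adds $(b-a)(m+\xi_i)$. This gives \eqref{eqn|tubeTime}.
\end{proof}

\begin{proposition}\label{prop|tubeShortcut}
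If a walk with $r<D$ steps has both endpoints on $K$, then some walk in $K$ with at most $20r$ steps has the same endpoints and the same displacement.
\end{proposition}

\begin{proof}
Proposition~\ref{prop|shortcut} applies if $r<q$, and also if both endpoints lie on the same wire. Assume that neither holds, and lift the walk to $\mathbb Z^d$. The $z$-coordinates of the lifted skeleton lie in $[-D,q'+D]+n\mathbb Z$. These intervals are at least $2D$ apart, so we may assume that both endpoints have $z\in[-D,q'+D]$.

If one endpoint is on the upper wire, the other has $z\leq q'$. The first then has $z<q'+D$, so it lies on one of the two straight end pieces of the wire. Slide it along that piece to the tube. Each step reduces the $\ell^1$-distance between the endpoints by one. Treat an endpoint on the lower wire in the same way. After $r_0$ steps in total, we have two points of the lifted tube at distance at most $r-r_0<D$. They belong to the same copy of the tube, because distinct copies are at least $D$ apart.

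Each of the two points is within $3q$ steps of a corner of a ring. The $y$-coordinates of these corners differ by at most $r-r_0+6q$. Passing from a corner of one ring to a neighboring ring changes $y$ by $5q$ and takes at most $6q$ steps. Two corners of the same ring are at most $3q$ steps apart. Since $q\leq r$, the total number of steps is at most
\[
r_0+6q+\tfrac65(r-r_0+6q)+3q\leq20r.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm|fixed}]
The upper bound is the trivial one. A derivative of order $k+1$ is a difference of two derivatives of order $k$, so $U_k(n)\geq U_{k+1}(n)/2$. We may therefore assume that $k$ is even and use the skeleton above.

Let $\gamma$ be a cheap circumference, and put $N=N(\gamma)$. From $bN\leq a\ell+C_0$ and $b\geq60a$ we obtain
\[
N\leq\frac{29n}{180}+\frac{C_0}b<\frac n6-k\leq D
\]
for large $n$. Replace every excursion using Proposition~\ref{prop|tubeShortcut}. This gives a closed walk of degree one in $K$ with at most $|\gamma|+19N$ steps. By Proposition~\ref{prop|tubeWalks}, $|\gamma|+19N\geq\ell$. Consequently,
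\[
a\ell+C_0\geq T(\gamma)\geq a|\gamma|+(b-a)N\geq a\ell+(b-20a)N.
\]
Thus $N\leq C_0/(b-20a)$, which is smaller than $q$ for large $n$.

By Propositions~\ref{prop|rounding} and~\ref{prop|tubeWalks}, $f^\tau$ is the minimum of \eqref{eqn|tubeTime} over the sets $A$ of odd size. With $A_\xi=\{i:\xi_i=1\}$, this reads
\begin{align*}
f^\tau&=a\ell+(b-a)\big(km+\lambda|\xi|+H(\xi)\big),\\
H(\xi)&=\min_{|A|\text{ odd}}\big(\lambda|A\setminus A_\xi|+(1-\lambda)|A_\xi\setminus A|\big).
\end{align*}
If $|\xi|$ is odd, then $H(\xi)=0$. If $|\xi|$ is even, then $H(\xi)\geq\min\{\lambda,1-\lambda\}$. The affine terms do not contribute to $\partial_S$, so
\[
\partial_Sf^\tau\geq2^{k-1}\min\{\lambda,1-\lambda\}\,(b-a).
\]

Choose $j$ so that $|2ja-(b-a)/2|\leq a$. Then $\min\{\lambda,1-\lambda\}\geq\frac12-\frac a{b-a}$, which gives $\partial_Sf^\tau\geq2^{k-2}(b-3a)$. If $b/a$ is irrational, then so is $2a/(b-a)$. In that case $j$ can be chosen to make $\lambda$ arbitrarily close to $\frac12$.
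\end{proof}

\subsection{Prescribing the passage time}
In this example the winding accumulated by a loop records which edges of $S$ it has used. A final toll then depends on that record.

\begin{proof}[Proof of Theorem~\ref{thm|universal}]
We may assume that $\varphi(0)=0$, so $0\leq\varphi\leq k$. Under the first hypothesis put $w_i=2^{i-1}$, and under the second put $w_i=1$. Write $w(A)=\sum_{i\in A}w_i$ and $w=w_1+\dots+w_k$. In both cases $b\geq90kw^2a$, and there is a function $c$ on $\{0,\dots,w\}$ with $c(w(A))=\varphi(\mathbf 1_{A^c})$ for all $A$. We have
\begin{equation}\label{eqn|representation}
\varphi(\xi)=\min_A\Big(c(w(A))+\sum_{i\in A}\xi_i\Big).
\end{equation}
Indeed, the inequality $\leq$ holds because the first differences of $\varphi$ lie in $[0,1]$. Equality is attained at $A=\{i:\xi_i=0\}$.

\emph{The skeleton.} Put $L=6w+1$ and $q=\lfloor n/((k+1)L+3)\rfloor$. We first draw a graph in the plane $x=0$, with $(y,z)$ measured in units of $q$. Let $p_i=(iL,iL)$.
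\begin{itemize}
\item For $1\leq i\leq k$, draw the boundary of the square with opposite corners $p_{i-1}$ and $p_i$. It consists of two \emph{routes} from $p_{i-1}$ to $p_i$.
\item In the square with opposite corners $p_k$ and $p_{k+1}$, draw a \emph{ladder}. Its rails are the two sides parallel to the $y$-axis. Its rungs lie at $y=kL+t$ for $t=0,\dots,w$, and are oriented toward increasing $z$.
\item Draw the \emph{return path}
\[
p_{k+1}\to p_{k+1}+(1,0)\to((k+1)L+1,-1)\to(0,-1)\to p_0.
\]
\end{itemize}

Each side of a square, and each rung, contains $3w$ pairwise disjoint segments that avoid its endpoints. We use these for twists. In the $i$th square, give the first route $3w_i$ positive twists and the second route $3w_i$ negative twists. Give the rung $t$ exactly $3(w-t)$ positive twists and $3t$ negative twists. Give one interior segment of the return path a positive twist. The result is a skeleton $K$ of mesh $q$.

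Place $e_i$ on the first route of the $i$th square, and place $c(t)$ tolls on the rung $t$. All of these edges are chosen in the plane $x=0$.

\emph{The standard cycles.} Let $\gamma_{A,t}$ take the first route in the squares $i\in A$ and the second route in the other squares. It then crosses the ladder by the rung $t$ and follows the return path. All these cycles are self-avoiding and have the same length
\[
\ell=(6w+1)n+(4(k+1)L+4)q\leq(6w+5)n.
\]
The degree of $\gamma_{A,t}$ is
\[
1+3(2w(A)-w)+3(w-2t)=1+6(w(A)-t).
\]
So $\gamma_{A,t}$ is a circumference exactly when $t=w(A)$. By \eqref{eqn|representation}, the least passage time of these circumferences is $a\ell+(b-a)\varphi(\xi)$.

\emph{No other walk does better.} Put $C_0=b(k+1)$, and let $\gamma$ be cheap. Since $k,w\geq2$,
\[
(6w+5)\big((k+1)L+3\big)<90kw^2\leq b/a.
\]
Hence $N(\gamma)\leq(a\ell+C_0)/b<q$ for large $n$, and Proposition~\ref{prop|rounding} gives a cheap walk $\hat\gamma$ in $K$.

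The degree of $\hat\gamma$ is congruent modulo $3$ to its flow along the return path. That flow is therefore nonzero, and the same flow passes through each square and through the ladder. It follows that $\hat\gamma$ uses the return path, a whole route in each square, a whole rung, and at least $L$ rail segments. These account for $\ell$ steps. One additional segment would give $T(\hat\gamma)\geq a(\ell+q)$, which exceeds $a\ell+C_0$ for large $n$. So $\hat\gamma$ is a standard cycle. Its orientation is the given one, since reversed standard cycles have degree $-1$ modulo $3$. This proves that $f^\tau=a\ell+(b-a)\varphi(\xi)$.

For the last assertion, take $\varphi(\xi)=\lfloor|\xi|/2\rfloor$. This function equals $|\xi|/2-\frac12\mathbf 1\{|\xi|\text{ is odd}\}$, so $|\partial_S\varphi|=2^{k-2}$.
\end{proof}

\subsection{Arbitrary weights}
When $b/a$ is close to $1$, a geodesic cannot afford additional windings. Instead we use two families of loops that share a single stretch. A loop cannot change its family there, because it would then fail to close up.

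\begin{proof}[Proof of Theorem~\ref{thm|all}]
Write $k=2s+1+r$ with $r\in\{2,3\}$. Put $C_0=b(k+1)$, and fix an integer $q>C_0/\min\{a,b-a\}$. Note that $q$ does not depend on $n$ and that $q\geq k+2$.

\emph{The skeleton.} In the $(y,z)$-plane, define $O=(q,0)$ and
\begin{align*}
P_1&=(0,0),&Q_1&=(q,q),&M_1&=(0,q),\\
P_2&=(q,-q),&Q_2&=(2q,0),&M_2&=(2q,-q).
\end{align*}
Consider the following polygonal cycles, in which $x$ never decreases and $1\leq i\leq r$:
\begin{align*}
\gamma_1^i:\quad&(0,P_1)\to((2i-1)q,P_1)\to((2i-1)q,O)\to(2iq,O)\to(2iq,Q_1)\\
&\to(h,Q_1)\to(h,M_1)\to(h,P_1)\to(n,P_1),\\
\gamma_2:\quad&(0,P_2)\to(0,O)\to(7q,O)\to(7q,Q_2)\\
&\to(h,Q_2)\to(h,M_2)\to(h,P_2)\to(n,P_2).
\end{align*}
Let $\gamma_0$, $P_0$, and $Q_0$ be the translates of $\gamma_2$, $P_2$, and $Q_2$ by $(2q,-2q)$ in the $(y,z)$-plane. All these cycles are circumferences of length $\ell=n+4q$. Their union $K$ is a skeleton of mesh $q$.

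For $i\leq r$, place $e_i$ on the segment $[(2i-1)q,2iq]\times\{O\}$. Place the other $2s+1$ edges of $S$, together with one toll, on $[0,q]\times\{P_1\}$. Place $s+3-r$ tolls on $[0,q]\times\{O\}$, and $s+2$ tolls on the part of $\gamma_0$ with $0\leq x\leq q$.

Let $t=\sum_{i\leq r}\xi_i$ and $Y=\sum_{i>r}\xi_i$. The least passage time among the listed cycles is $a\ell+(b-a)F$, where
\[
F=\min\Big\{1+Y+\min_{i\leq r}\xi_i,\ \ s+3-r+t,\ \ s+2\Big\}.
\]

\emph{No other walk does better.} Let $\gamma$ be cheap. For each $x\in\mathbb Z_n$ it makes a step from $x$ to $x+1$. If all such steps with $7q\leq x<h$ were outside $K$, we would have $T(\gamma)\geq an+(b-a)(h-7q)$. This is impossible for large $n$. Hence the projection of $\gamma$ to the $(y,z)$-plane visits one of $Q_0,Q_1,Q_2$. The range $h\leq x<n$ shows in the same way that it visits one of $P_0,P_1,P_2$.

The sum $y+z$ equals $2q$ at the first three points and $0$ at the last three. So $\gamma$ has at least $4q$ steps orthogonal to the $x$-axis, and $|\gamma|\geq\ell$. It follows that $(b-a)N(\gamma)\leq C_0$, and therefore $N(\gamma)<q$.

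The walk $\hat\gamma$ of Proposition~\ref{prop|rounding} is also cheap, so the same conclusions apply to it. It has fewer than $\ell+q$ steps, because $aq>C_0$. Since it consists of whole segments, it never moves in the negative $x$-direction, and it has exactly four segments orthogonal to the $x$-axis. Two of them lie in the plane $x=h$, and two lie in the region $0\leq x\leq7q$.

In the plane $x=h$, the skeleton consists of three disjoint paths, joining $Q_j$ to $P_j$ for $j=0,1,2$. Thus $\hat\gamma$ leads from $(0,P_j)$ to $(7q,Q_j)$ for the same index $j$. If $j\in\{0,2\}$, this forces $\hat\gamma=\gamma_j$. If $j=1$, then $\hat\gamma$ enters the line over $O$ at some $x=(2i-1)q$ and leaves it at some $x\geq2iq$. In that case $T(\hat\gamma)\geq T(\gamma_1^i)$. We conclude that $f^\tau=a\ell+(b-a)F$.

\emph{The derivative.} We can write $F=1+\min_{i\leq r}\xi_i+\min\{Y,u\}$, where
\[
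u=\begin{cases}s+2-r+t,&t<r,\\ s,&t=r.\end{cases}
\]
In both cases $u+t\equiv s+r\pmod 2$. Differentiating in the edge $e_k$ gives
\[
\partial_{e_k}F=\mathbf 1\{Y'\leq u-1\},\qquad Y'=\xi_{r+1}+\dots+\xi_{k-1}.
\]

If $s=0$, then $Y'=0$ and this is the indicator of $t=r-1$. Hence $|\partial_SF|=r$, as required for $k=3$ and $k=4$.

If $s\geq1$, we use the identity
\[
\sum_{i\leq u-1}(-1)^i\binom{2s}i=(-1)^{u-1}\binom{2s-1}{u-1}.
\]
The parity of $u+t$ is constant, so all terms in the remaining sum have the same sign. Therefore
\[
|\partial_SF|=\sum_{\xi_1,\dots,\xi_r}\binom{2s-1}{u-1}.
\]
For $r=2$, the values $u=s$ and $u=s+1$ occur twice each. For $r=3$, the values $s-1$, $s$, and $s+1$ occur $1$, $4$, and $3$ times. Pascal's rule gives
\[
|\partial_SF|=2\binom{2s}s\ \text{ for }r=2,\qquad
|\partial_SF|=3\binom{2s}s+\binom{2s}{s-1}\ \text{ for }r=3.
\]
On the other hand, $B_k=(r-1)\left[\binom{2s}s+\binom{2s}{s-1}\right]$. In both cases,
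\[
|\partial_SF|-B_k=\binom{2s}s-\binom{2s}{s-1}=\frac1{s+1}\binom{2s}s.\qedhere
\]
\end{proof}

\subsection{Variants of the torus model}\label{sec|variants}
The proofs of Theorems~\ref{thm|universal} and~\ref{thm|all} bound the passage time of every closed walk of degree one. Those two examples are unchanged if vertices and edges may be repeated. The example of Section~\ref{sec|tube} is unchanged if vertices may be repeated, but it does require that no edge be used twice.

In \cite{MRS1,MRS2}, the torus model is also described by paths that wrap around once from $x=0$ to $x=n-1$ and whose endpoints agree in the other coordinates. This amounts to not charging a circumference for one edge on which it crosses a fixed hyperplane in the positive direction. After a translation, that hyperplane is at $x\approx2n/3$ in our examples, far from $S$ and from the tolls.

A circumference that could be optimal in this variant is cheap. If its uncharged edge is in $K$, that edge has weight $a$. Otherwise, the replacement in Proposition~\ref{prop|rounding} turns its excursion into edges of weight $a$ and saves at least $b-a$. Hence the minimum in this variant equals $f^\tau-a$ in all three examples, and the derivatives are the same.

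\end{document}
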